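# Blocking Bandits with a Random Phase Are as Easy as Ordinary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blocking bandit, an arm that has been played must rest for $d-1$ steps. With adversarial losses, the minimax regret against the best $d$-periodic policy is known to grow as $T^{2/3}$. We determine which benchmarks are subject to this barrier. For every finite class of two or more, possibly randomized, $d$-periodic comparators, the minimax regret is either $\widetilde\Theta(\sqrt T)$ or $\widetilde\Theta(T^{2/3})$, and a bipartite matching test on pairs of comparators decides which. The dichotomy follows from a classification of finite games with linear losses, linear feedback, and costs or prohibitions on moves between actions. It shows that the barrier comes from the phase of the comparator. Competing with every set of $d$ arms forces the rate $T^{2/3}$ under any deterministic rule for ordering the sets, but allows $\sqrt T$ when each set starts at a uniformly random phase. The latter benchmark is the optimal policy when losses are stochastic. Against it, we give an efficient algorithm with adversarial regret $\mathcal O\big(\sqrt{KT\log T}+\frac{d^2}{K-d}\log T\big)$ for all $K>d$. For $K\ge 2d$ this is optimal up to a factor $\sqrt{\log T}$, even for stochastic losses.

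**Keywords:** Blocking bandits, minimax regret, switching costs, partial monitoring.

## 1. Introduction

Blocking bandits (Basu et al., 2019) model resources that need time to recover after use. When all $K$ arms have the same blocking time $d$ and losses are stochastic, the optimal policy cycles through the $d$ best arms, and it can be learned with regret of order $\sqrt T$. For ordinary bandits, the rate $\sqrt{KT}$ survives the passage from stochastic to adversarial losses. It is natural to ask whether the same is true under blocking.

Cesa-Bianchi et al. (2026a) gave a negative answer for regret against the best $d$-periodic policy. They showed that this problem contains bandits with switching costs, so its minimax exponent is $2/3$. They also asked when $\sqrt T$ can be recovered, and obtained it in two ways: with full information, and by competing with half of the optimal reward. This leaves open what can be learned at rate $\sqrt T$ with bandit feedback and no approximation factor.

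We answer this question for every finite class of randomized $d$-periodic comparators. Only the exponents $1/2$ and $2/3$ occur, and a polynomial-time test distinguishes them (Theorem 2). The exponent found by Cesa-Bianchi et al. (2026a) is the case in which the class contains all deterministic periodic policies.

The most important class on the easy side is the *stationary benchmark*: the best set of $d$ arms, played cyclically from a uniformly random starting position. This benchmark is weaker than the best periodic policy, but it shares the properties that motivate periodic comparators:

- It is efficiently computable and reduces to the best arm when $d=1$.
- It is the optimal policy for stochastic losses.
- It collects at least a $1/K$ fraction of the reward of the dynamic optimum, which is the best fraction any online algorithm can guarantee (Cesa-Bianchi et al., 2026a, Theorem 5).

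We give an efficient algorithm whose regret against this benchmark has leading term $\sqrt{KT\log T}$, with no dependence on $d$ (Theorem 8). The previous guarantee, inherited from periodic comparators, was of order $(dK)^{1/3}T^{2/3}$ for $K\ge2d$ and larger for smaller $K$. Adding even one deterministic periodic policy to the benchmark restores the exponent $2/3$ (Corollary 3).

We derive the dichotomy from a general classification (Theorem 1). It covers finite games with linear losses and linear feedback, in which moves between actions may be free, costly, or forbidden. Its criterion extends local observability from partial monitoring (Bartók et al., 2014) to a player who cannot move freely. Feedback graphs with switching costs, recently characterized by Cesa-Bianchi et al. (2026b), are a special case. Appendix A discusses related work and the origin of our tools.

**Technical challenges.** Take $K=3$ and $d=2$. Any two of the sets $\{1,2\},\{1,3\},\{2,3\}$ can be scheduled so that the player alternates freely between them, by keeping the common arm in place. No choice of phases does this for all three. The player can therefore compare two candidates at a time, and pays to change the pair. If a pair is kept for a block of length $B$, the estimated loss difference $Z$ may have second moment of order $B^2$. This is why batching usually gives $T^{2/3}$.

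We recover this second moment as profit. If the difference is measured throughout the block, then $\mathbb E Z^2$ is large only when one candidate has a large cumulative lead. A player who bets on the trend then gains order $\mathbb EZ^2/B$. This gain cancels the variance term of a master algorithm whose learning rate is of order $1/B$.

The argument needs directions in loss space that the player can both measure for free and bet on for free. When these directions do not span the difference of two comparators, duality produces a signal that can be hidden in noise. This gives the matching lower bound.

## 2. Problem Setting

**Blocking bandits.** Fix $1<d<K$. In each of $T$ steps the player selects one arm and observes its loss. Two plays of the same arm must be at least $d$ steps apart. Losses lie in $[0,1]$ and are fixed in advance. We assume $T=Nd$, since an incomplete final period contributes at most $d$ to the regret.

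Step $(t-1)d+s$ is *slot* $s\in[d]$ of *period* $t\in[N]$, and $\ell_t(s,i)$ is the loss of arm $i$ at that step. The plays in one period form a *matching*, that is, an injective map $V:[d]\to[K]$. We write $x_V\in\{0,1\}^{d\times K}$ for its incidence matrix. A matching $V'$ may follow $V$ exactly when

$$V(s)=V'(s')\quad\Longrightarrow\quad s'\ge s. \tag{1}$$

The convex hull $\mathcal P$ of the matrices $x_V$ consists of the nonnegative matrices with row sums one and column sums at most one. A *comparator* is a point $u\in\mathcal P$. It represents a policy that draws a matching with mean $u$ and repeats it forever. A *benchmark* is a finite set $\mathcal C\subset\mathcal P$ with $|\mathcal C|\ge2$. A player using matchings $V_1,\dots,V_N$ has regret

$$R_T=\mathbb E\sum_{t=1}^N\langle\ell_t,x_{V_t}\rangle-\min_{u\in\mathcal C}\sum_{t=1}^N\langle\ell_t,u\rangle .$$

The stationary benchmark is

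$$\mathcal C_{\rm st}=\{u_S:S\subset[K],\ |S|=d\},\qquad u_S(s,i)=\mathbb I\{i\in S\}/d .$$

To explain the name, consider any random legal sequence that plays arm $i$ with a probability $q_i$ independent of the step. Then $q_i\le1/d$, so its expected loss is a convex combination of the losses of the $u_S$. The uniform average of the $u_S$ has $q_i=1/K$, which gives the $1/K$ reward guarantee mentioned above.

**Games with constrained moves.** A game has a finite action set $\mathcal A$. Each action $a$ has a vector $x_a\in\mathbb R^n$ and an observation subspace $O_a\subseteq\mathbb R^n$. Moving from $a$ to $a'$ costs $\mathrm{sw}(a,a')\in[0,\infty]$. A move is *free* if it costs zero and *forbidden* if it costs $\infty$. We assume that staying in place is free and that every action is reachable from every other.

An oblivious adversary fixes $\ell_1,\dots,\ell_N\in[-1,1]^n$. In round $t$ the player selects $A_t$, pays $\langle\ell_t,x_{A_t}\rangle+\mathrm{sw}(A_{t-1},A_t)$, and observes the orthogonal projection of $\ell_t$ onto $O_{A_t}$. The first action incurs no moving cost. Benchmarks are finite subsets of $\mathcal P=\operatorname{conv}\{x_a\}$ with at least two points. Regret is defined as above, with the moving costs included, and $R_N^\star$ denotes its minimax value.

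Blocking bandits give such a game. Actions are matchings, and $O_V$ is spanned by the coordinates $(s,V(s))$. Moves satisfying (1) are free and all others are forbidden. Any matching can be reached from any other (Cesa-Bianchi et al., 2026a, Lemma 10). Rescaling the losses to $[-1,1]$ doubles the regret, because all points of $\mathcal P$ have the same coordinate sum.

A blocking strategy has one additional power: it can adapt within a period. Our lower bounds allow this, because they use only the following two properties, which hold in both models.

- **(S1)** The probability of playing a given sequence $(a_1,\dots,a_N)$ depends only on the projections of each $\ell_t$ onto $O_{a_t}$.
- **(S2)** For fixed internal randomness, changing the single entry $\ell_t(e)$ does not change $x_{A_t}(e)$.

## 3. Classification of Benchmarks

For a face $F$ of $\mathcal P$, let

$$\mathcal A_F=\{a:x_a\in F\},\qquad U_F=\operatorname{span}(F-F).$$

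The *cells* of $F$ are the strongly connected components of the graph of free moves restricted to $\mathcal A_F$. For a cell $\kappa$ put $O_\kappa=\sum_{a\in\kappa}O_a$, and define

$$W_F=\sum_{\text{cells }\kappa\text{ of }F}\big(U_F\cap O_\kappa\big).$$

A pair of comparators $u,v$ is *easy* if $u-v\in W_F$, where $F$ is the smallest face containing both.

Informally, $O_\kappa$ contains the directions that can be measured without leaving $\kappa$, and $U_F$ contains the directions in which the player can bet without leaving $F$.

**Theorem 1** *Fix a game and a benchmark $\mathcal C$, and let $O=\sum_{a\in\mathcal A}O_a$. There are constants $c,C>0$ such that the following holds for all large $N$.*

*(a) If all pairs in $\mathcal C$ are easy, then $c\sqrt N\le R_N^\star\le C\sqrt{N\ln N}$.*

*(b) If some pair is not easy, but $u-v\in O$ for all $u,v\in\mathcal C$, then $cN^{2/3}/\ln N\le R_N^\star\le CN^{2/3}$.*

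*(c) If $u-v\notin O$ for some $u,v\in\mathcal C$, then $cN\le R_N^\star\le CN$.*

*The lower bounds hold for all strategies satisfying (S1) and (S2).*

We prove this theorem in Sections 4 and 5. In those sections, $c$ and $C$ denote positive constants that depend only on the game and the benchmark, and that may change between occurrences.

For blocking bandits the criterion has a combinatorial form. Fix $u,v\in\mathcal P$.

- An arm is *saturated* if its column sums to one in both $u$ and $v$.
- A matching is *admissible* if it uses every saturated arm and only uses pairs $(s,i)$ with $u(s,i)+v(s,i)>0$.
- The *exchange graph* $\Gamma_s$ has vertex set $[K]$. It joins $i$ and $j$ if two admissible matchings differ only in slot $s$, where one plays $i$ and the other plays $j$.

Each possible edge can be tested by solving one bipartite matching problem. Saturated arms are isolated in every $\Gamma_s$.

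**Theorem 2** *Fix $1<d<K$ and a benchmark $\mathcal C$. The minimax regret in blocking bandits is $\widetilde\Theta(\sqrt T)$ if, for all $u,v\in\mathcal C$, every slot $s$, and every connected component $Q$ of their exchange graph $\Gamma_s$,*

$$\sum_{i\in Q}u(s,i)=\sum_{i\in Q}v(s,i). \tag{2}$$

*Otherwise it is $\widetilde\Theta(T^{2/3})$.*

**Proof** Here $O$ is the whole space, so it suffices to show that (2) characterizes easy pairs. The smallest face $F$ containing $u,v$ is defined by the inequalities that are tight at both points. Hence $\mathcal A_F$ is the set of admissible matchings. Let $E$ be the span of the vectors $e_{s,i}-e_{s,j}$, over all slots $s$ and edges $ij$ of $\Gamma_s$. Condition (2) says that $u-v\in E$. We show that $E=W_F$.

Two admissible matchings that differ in one slot can follow each other in either order. They lie in one cell $\kappa$, and their difference belongs to $U_F\cap O_\kappa$. Thus $E\subseteq W_F$.

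Conversely, fix a cell $\kappa$. By (1), the slot of a saturated arm cannot decrease along a move within $\mathcal A_F$. It is therefore constant on $\kappa$. Given a move $V\to V'$ in $\kappa$, let $V^{(k)}$ agree with $V'$ on slots $1,\dots,k$ and with $V$ on the remaining slots. This map is injective by (1), and it contains every saturated arm, so it is admissible. Comparing $V^{(s-1)}$ with $V^{(s)}$ shows that $V(s)$ and $V'(s)$ are equal or adjacent in $\Gamma_s$.

It follows that all arms played in slot $s$ by members of $\kappa$ lie in one component of $\Gamma_s$. A matrix in $U_F\cap O_\kappa$ is supported on these entries and has zero row sums, so it belongs to $E$. ■

**Corollary 3** *Fix $1<d<K$.*

*(i) A benchmark of deterministic periodic policies has exponent $1/2$ if each arm appears in at most one slot across the whole benchmark, and exponent $2/3$ otherwise. In particular, the exponent is $2/3$ if the benchmark contains an ordering of every set of $d$ arms.*

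*(ii) The stationary benchmark has exponent $1/2$.*

*(iii) The exponent becomes $2/3$ if we add to $\mathcal C_{\rm st}$ any comparator that uses some arm with probability one, in a slot that is not uniformly distributed.*

**Proof** Saturated arms are isolated, so (2) fails whenever a saturated arm has different columns in $u$ and $v$. This proves (iii) and the negative part of (i). If two matchings place their common arms in the same slots, then every slotwise combination of them is admissible, and (2) holds. If every arm has a single slot, then two arms share a slot because $K>d$, and no policy in the benchmark contains both. This completes (i).

For (ii), take $u_S\ne u_{S'}$, $i\in S\setminus S'$, and $j\in S'\setminus S$. Order $S$ with $i$ in slot $s$. This matching is admissible, and it remains so when $j$ replaces $i$. Hence $S\triangle S'$ is a component of $\Gamma_s$. Both comparators give it the same mass, and they agree on all other arms. ■

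## 4. Lower Bound

We first prove the two elementary bounds.

**Proposition 4** *Every strategy satisfying (S1) and (S2) has worst-case regret at least $c\sqrt N$. In case (c) of Theorem 1, its worst-case regret is at least $cN$.*

**Proof** Let all loss entries be independent uniform signs. By (S2), the expected loss of the player is nonnegative. For distinct $u,v\in\mathcal C$ and $L=\sum_t\ell_t$, Khintchine's inequality gives

$$\mathbb E\min\{\langle L,u\rangle,\langle L,v\rangle\}=-\tfrac12\mathbb E|\langle L,u-v\rangle|\le-c\sqrt N .$$

In case (c), take $\theta\in[-1,1]^n$ orthogonal to $O$ but not to $u-v$. By (S1), the player behaves identically against the constant losses $\theta$ and $-\theta$. Its average regret over the two is at least $N|\langle\theta,u-v\rangle|/2$. ■

The main lower bound uses the multi-scale random walk of Dekel et al. (2014). We run the walk in $U_F^\perp$, where it affects all actions of $\mathcal A_F$ equally.

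**Proposition 5** *If some pair in $\mathcal C$ is not easy, then for large $N$ every strategy satisfying (S1) and (S2) has worst-case regret at least $cN^{2/3}/\ln N$.*

**Proof** Let $u,v$ be such a pair, let $F$ be the smallest face containing them, and put $m=(u+v)/2$. Fix a strategy with worst-case regret $R$. Proposition 4 gives $R\ge0$.

*The signal.* Choose $\theta\perp W_F$ with $\langle\theta,u-m\rangle=1$. For each cell $\kappa$,

$$\theta\in(U_F\cap O_\kappa)^\perp=U_F^\perp+O_\kappa^\perp .$$

So there is $\xi_\kappa\in U_F^\perp$ with $\theta-\xi_\kappa\perp O_\kappa$. Set $(\xi_a,\chi_a)=(\xi_\kappa,0)$ for $a\in\kappa$, and $(\xi_a,\chi_a)=(0,\theta)$ for $a\notin\mathcal A_F$. Then

$$\theta-\xi_a-\chi_a\perp O_a\qquad\text{for every }a\in\mathcal A. \tag{3}$$

Every face of a polytope is exposed. We can therefore choose $h$ with $\|h\|_\infty\le1/2$ and $\gamma>0$ such that $\langle h,x_a-m\rangle$ is zero on $\mathcal A_F$ and at least $2\gamma$ elsewhere. Decrease $\gamma$ so that every positive moving cost is at least $\gamma$. Fix $\beta\in(0,1/6]$ with $\beta\|x_a-m\|_2\le\gamma$ for all $a$.

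*The losses.* Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Take independent standard Gaussian vectors $G_t$ in $U_F^\perp$ and $H_t$ in $\mathbb R^n$. Set $Y_0=0$ and $Y_t=Y_{\rho(t)}+G_t$. For $\sigma\in\{-1,0,1\}$ define

$$\ell_t^\sigma=h+\sigma\varepsilon\theta+\lambda(Y_t+H_t),\qquad \lambda=\frac{c_1}{\ln N},\qquad \varepsilon=\frac{c_2}{\sqrt{(R+1)\ln^3N}} .$$

Let $J=\lfloor\log_2N\rfloor+1$. Each $Y_t$ is a sum of at most $J$ of the vectors $G_k$. Each integer lies in at most $J$ of the dyadic intervals $(\rho(t),t]$.

Let $\mathcal E$ be the event that $\lambda\|Y_t\|_2\le\beta$ and $\lambda\|H_t\|_2\le\beta$ for all $t$. For small $c_1$ and large $N$, Gaussian tails give $\mathbb P(\mathcal E^c)\le N^{-6}$, and on $\mathcal E$ all losses lie in $[-1,1]^n$.

Extend the strategy to unbounded losses by letting it follow a fixed legal rule after any observation that bounded losses could not produce. This preserves (S1) and (S2). Write $\mathbb E_\sigma$ for expectation under $\ell^\sigma$, and $\mathbb P_\sigma$ for the resulting law of the action sequence $A$.

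*The regret.* Call round $t$ *paid* if $A_t\notin\mathcal A_F$ or $\mathrm{sw}(A_{t-1},A_t)>0$. Let $M$ be the number of paid rounds, and let $\Psi=\sum_t\langle\theta,x_{A_t}-m\rangle$. Use the comparator $u^\sigma=v$ when $\sigma=1$, and $u^\sigma=u$ otherwise.

The vector $h+\lambda Y_t$ is orthogonal to $U_F$. On $\mathcal E$, the quantity $\langle h+\lambda Y_t,x_a-u^\sigma\rangle$ is therefore zero for $a\in\mathcal A_F$ and at least $\gamma$ for other actions. So on $\mathcal E$ the realized regret against $u^\sigma$ is at least

$$Q_\sigma=\gamma M+\sigma\varepsilon\Psi+|\sigma|\varepsilon N+\lambda\sum_t\langle H_t,x_{A_t}-u^\sigma\rangle .$$

This gives $\mathbb E_\sigma[Q_\sigma\mathbb I_{\mathcal E}]\le R$. Since $\mathbb E_\sigma Q_\sigma^2\le CN^2$, the event $\mathcal E^c$ contributes at most one to $\mathbb E_\sigma Q_\sigma$. The last sum has mean zero by (S2). Hence

$$R+1\ \ge\ \gamma\,\mathbb E_\sigma M+\sigma\varepsilon\,\mathbb E_\sigma\Psi+|\sigma|\varepsilon N. \tag{4}$$

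*The information.* Fix an action sequence $\boldsymbol a$ and put $\xi_{a_0}=0$. Consider the following shift of the Gaussian vector $g=(G_t,H_t)_{t\le N}$:

$$\Delta_{\boldsymbol a}=\frac\varepsilon\lambda\big(\xi_{a_t}-\xi_{a_{\rho(t)}},\ \chi_{a_t}\big)_{t\le N}.$$

Adding $\sigma\Delta_{\boldsymbol a}$ to $g$ adds $\sigma\varepsilon(\xi_{a_t}+\chi_{a_t})$ to $\ell_t^0$. By (3), the result has the same projection onto $O_{a_t}$ as $\ell_t^\sigma$. Let $f_{\boldsymbol a}(g)$ be the probability of playing $\boldsymbol a$ against $\ell^0$, given $g$. Property (S1) yields

$$\mathbb P_\sigma(\boldsymbol a)=\mathbb E f_{\boldsymbol a}(g+\sigma\Delta_{\boldsymbol a})=\mathbb E\Big[f_{\boldsymbol a}(g)\,e^{\sigma\langle\Delta_{\boldsymbol a},g\rangle-\sigma^2\|\Delta_{\boldsymbol a}\|^2/2}\Big].$$

By Cauchy–Schwarz, $\sqrt{\mathbb P_1(\boldsymbol a)\mathbb P_{-1}(\boldsymbol a)}\ge\mathbb P_0(\boldsymbol a)e^{-\|\Delta_{\boldsymbol a}\|^2/2}$. Bounding total variation by Hellinger distance gives

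$$\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})^2\le2-2\sum_{\boldsymbol a}\sqrt{\mathbb P_1(\boldsymbol a)\mathbb P_{-1}(\boldsymbol a)}\le\mathbb E_0\|\Delta_A\|^2 .$$

During a run of unpaid rounds the player uses free moves within $\mathcal A_F$, so it never returns to a cell that it has left. Thus $\xi_{A_t}$ changes at most $(|\mathcal A|+1)(M+1)$ times. Each change affects at most $J$ of the differences $\xi_{A_t}-\xi_{A_{\rho(t)}}$, and $\chi_{A_t}$ is nonzero at most $M$ times. Using (4) with $\sigma=0$,

$$\mathbb E_0\|\Delta_A\|^2\le C\frac{\varepsilon^2J}{\lambda^2}(\mathbb E_0M+1)\le C\frac{c_2^2}{c_1^2}.$$

Since $|\Psi|\le CN$, a small enough $c_2$ ensures $|\mathbb E_1\Psi-\mathbb E_{-1}\Psi|\le N$. Averaging (4) over $\sigma=\pm1$ now gives $R+1\ge\varepsilon N/2$. That is, $(R+1)^{3/2}\ge cN/\ln^{3/2}N$. ■

## 5. Upper Bound via Pairwise Comparisons

Our master algorithm is mirror descent with the logarithmic barrier (Foster et al., 2016; Wei and Luo, 2018). Appendix B.1 contains the short proof of the form we need.

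**Lemma 6** *Let $\mathcal Y\subset[0,\infty)^r$ be a polytope. Let $y_1\in\mathcal Y$ have positive entries and satisfy $\sum_e y(e)/y_1(e)=r$ for all $y\in\mathcal Y$. With $\psi(z)=z-1-\ln z$, define*

$$y_{b+1}=\arg\min_{y\in\mathcal Y}\Big\{\eta\langle g_b,y\rangle+\sum_e\psi\big(y(e)/y_b(e)\big)\Big\}.$$

*Suppose that $|\eta\,y_b(e)g_b(e)|\le1/2$ for all $b,e$. Then, for every $y^\star\in\mathcal Y$ and $q=(1-1/N)y^\star+y_1/N$,*

$$\sum_b\langle g_b,y_b-q\rangle\le\frac{r\ln N}\eta+\eta\sum_{b,e}\big(y_b(e)g_b(e)\big)^2 .$$

Let $D=|\mathcal A|$. The player can reach any action in exactly $D$ moves, at bounded cost. To *hold* a point $y\in\mathcal P$ means to draw an action with mean vector $y$, travel to it, and remain there.

A *block* consists of $2D$ opening rounds followed by $B$ inner rounds. Within a block, we number the inner rounds $1,\dots,B$ and write $L$ for the sum of their loss vectors.

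**Lemma 7 (Comparing an easy pair)** *For every easy pair $u,v\in\mathcal C$ there is a procedure that starts from any action, plays one block, and outputs a number $Z$ such that $|Z|\le CB$, $\mathbb EZ=\langle L,u-v\rangle$, and*

$$\mathbb E[\text{loss and moving costs in the block}]\le\Big\langle L,\frac{u+v}2\Big\rangle-\frac cB\,\mathbb EZ^2+C .$$

**Proof** If $u=v$, hold $u$ and output zero. Otherwise let $F$ be the smallest face containing $u,v$. Their midpoint $m$ lies in the relative interior of $F$. Write

$$u-v=\sum_\kappa z_\kappa\quad(z_\kappa\in U_F\cap O_\kappa),\qquad z_\kappa=\sum_{a\in\kappa}z_a\quad(z_a\in O_a),$$

and put $\Lambda_\kappa=\langle L,z_\kappa\rangle$. We define two procedures for each cell $\kappa$.

*Measuring.* Consider the random walk that takes a uniformly random free move within $\kappa$, with staying in place counted as a move. It is irreducible and aperiodic. Let $\pi$ be its stationary law. During the opening rounds, travel to an action drawn from $\pi$. Then run the walk and compute

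$$\widehat\Lambda_\kappa=\sum_{t=1}^B\frac{\langle\ell_t,z_{A_t}\rangle}{\pi(A_t)} .$$

This is observable and unbiased for $\Lambda_\kappa$. The summands are bounded, and their covariances decay geometrically with their distance in time. Hence $|\widehat\Lambda_\kappa|\le CB$ and $\mathbb E\widehat\Lambda_\kappa^2\le\Lambda_\kappa^2+CB$. The expected cost of the block is at most $\langle L,\bar x_\kappa\rangle+C$, where $\bar x_\kappa=\sum_a\pi(a)x_a\in F$.

*Betting.* Draw $\tau\in[B]$ and $a\in\kappa$ independently and uniformly. Hold $m$ from the start of the block, and leave in time to play $a$ in inner round $\tau$. Observe $\zeta=|\kappa|\langle\ell_\tau,z_a\rangle$. For the rest of the block, hold $m-\delta\zeta z_\kappa$. This point lies in $F$ for a small constant $\delta>0$, because $\zeta$ is bounded and $z_\kappa\in U_F$.

Put $f_t=\langle\ell_t,z_\kappa\rangle$, so that $\mathbb E[\zeta\mid\tau]=f_\tau$. Travel affects a bounded number of rounds, and $2\sum_{\tau<t}f_\tau f_t=\Lambda_\kappa^2-\sum_tf_t^2$. The expected cost is therefore at most

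$$\langle L,m\rangle-\frac\delta B\sum_{\tau<t}f_\tau f_t+C\ \le\ \langle L,m\rangle-\frac{\delta}{2B}\Lambda_\kappa^2+C .$$

*Mixing the procedures.* Suppose there are $k$ cells. Run each of the $2k$ procedures with probability $\alpha$. With the remaining probability, hold the point $m'$ defined by

$$\alpha\sum_\kappa(\bar x_\kappa+m)+(1-2k\alpha)m'=m .$$

For a small constant $\alpha>0$ we have $m'\in F$. Output $Z=\widehat\Lambda_\kappa/\alpha$ after measuring in $\kappa$, and $Z=0$ in all other cases. Then

$$\mathbb EZ=\sum_\kappa\Lambda_\kappa=\langle L,u-v\rangle,\qquad \alpha\,\mathbb EZ^2\le\sum_\kappa\Lambda_\kappa^2+CB .$$

The expected cost is at most $\langle L,m\rangle-\frac{\alpha\delta}{2B}\sum_\kappa\Lambda_\kappa^2+C$. Substituting the bound on $\mathbb EZ^2$ proves the lemma. ■

**Proof of Theorem 1** The lower bounds are Propositions 4 and 5. The upper bound in (c) follows by holding any comparator.

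For (a), apply Lemma 6 on the simplex over $\mathcal C$, starting from the uniform distribution. In block $b$, draw $u,v$ independently from $y_b$ and run Lemma 7 to obtain $Z_b$. Set $g_b=(Z_b/y_b(u))e_u$.

Write $\bar u(y)=\sum_{u\in\mathcal C}y(u)u$. Given the past, the expected midpoint of the drawn pair is $\bar u(y_b)$, and

$$\mathbb E\langle g_b,y_b-q\rangle=\langle L_b,\bar u(y_b)-\bar u(q)\rangle .$$

The last term in Lemma 6 equals $\eta\sum_bZ_b^2$. Take $\eta=c'/B$ for a small constant $c'$. Then the hypothesis of Lemma 6 holds, and the negative terms in Lemma 7 cancel this term in expectation.

Let $y^\star$ be the point mass on the best comparator. Replacing $q$ by $y^\star$ costs at most $C$. The opening rounds cost at most $C$ per block, and an incomplete last block costs at most $CB$. The regret is therefore at most $C(B\ln N+N/B)$. Choose $B=\lceil\sqrt{N/\ln N}\rceil$.

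For (b), fix $u_0\in\mathcal C$ and write $u-u_0=\sum_az_{u,a}$ with $z_{u,a}\in O_a$. Run exponential weights over $\mathcal C$, with one update per block. In each block hold the current mean comparator, except for one detour that plays a uniformly random action $a$ in a uniformly random inner round $\tau$.

The numbers $BD\langle\ell_\tau,z_{u,a}\rangle$ are unbiased estimates of $\langle L,u-u_0\rangle$ and are bounded by $CB$. Exponential weights has regret at most $CB\sqrt{N/B}$ on these estimates (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Opening rounds, detours, and the last block add at most $C(N/B+B)$. Choose $B=\lceil N^{1/3}\rceil$. ■

## 6. An Efficient Algorithm for the Stationary Benchmark

The algorithm of Section 5 keeps a weight for each of the $\binom Kd$ stationary comparators. We now keep one weight per arm and run many comparisons in parallel. All constants in this section are universal, and losses again lie in $[0,1]$.

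**Theorem 8** *For every $1<d<K$, Algorithm 1 below runs in polynomial time, respects the blocking constraint, and has regret against $\mathcal C_{\rm st}$ at most*

$$\mathcal O\Big(\sqrt{KT\ln T}+\frac{d^2}{K-d}\ln T\Big).$$

*For $K\ge2d$ the regret is $\mathcal O(\sqrt{KT\ln T})$.*

As usual, we treat the convex minimization in Lemma 6 as exact.

Let $\mathcal X=\{p\in[0,1]^K:\sum_ip_i=d\}$. A *lineup* consists of $d$ disjoint groups, each of which is a single arm or an ordered pair of distinct arms. Its *profile* is the point of $\mathcal X$ that equals $1$ on single arms, $1/2$ on paired arms, and $0$ elsewhere. The next lemma is proved in Appendix B.2.

**Lemma 9 (Sampling a lineup)** *Let $p\in\mathcal X\cap(0,1)^K$, $w_i=\min\{p_i,1-p_i\}$, and $w=\sum_iw_i$. In polynomial time one can draw a lineup whose expected profile is $p$ and which contains each ordered pair $(i,j)$, $i\ne j$, with probability exactly $w_iw_j/(18w)$.*

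The arms of a pair $(i,j)$ take part in a *contest* of $B$ rounds. Start with $Z_0=0$. In round $k$, play $i$ with probability

$$q_k=\frac12-\frac{Z_{k-1}}{16B},$$

and play $j$ otherwise. If the observed loss is $\ell$, set $Z_k=Z_{k-1}+\ell/q_k$ after playing $i$, and $Z_k=Z_{k-1}-\ell/(1-q_k)$ after playing $j$. The outcome of the contest is $Z_{ij}=Z_B$. A contest thus measures and bets at the same time.

**Lemma 10** *Fix the $B$ steps of a contest, and let $\Lambda_i,\Lambda_j$ be the total losses of its arms on those steps. Then $|Z_{ij}|\le4B$, $\mathbb EZ_{ij}=\Lambda_i-\Lambda_j$, and the expected loss of the contest is at most*

$$\frac{\Lambda_i+\Lambda_j}2-\frac{\mathbb EZ_{ij}^2}{32B}+\frac12 .$$

**Proof** By induction, $q_k\in[1/4,3/4]$ and $|Z_k-Z_{k-1}|\le4$. Given the past, the increment $Z_k-Z_{k-1}$ is unbiased for the loss of $i$ minus the loss of $j$. The expected loss in excess of $(\Lambda_i+\Lambda_j)/2$ is therefore

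$$-\frac1{16B}\mathbb E\sum_kZ_{k-1}(Z_k-Z_{k-1})=\frac1{32B}\mathbb E\Big[\sum_k(Z_k-Z_{k-1})^2-Z_B^2\Big].$$

The sum of squares is at most $16B$. ■

It remains to give every contest a uniformly random phase. We place the groups on a ring of $d$ positions, with a pointer whose initial position is uniform. A normal step plays an arm from the group at the pointer and advances the pointer by one. A *pause* plays a spare arm, defined below, and leaves the pointer in place. A random number of pauses randomizes the phase.

The observations in a block depend on its pauses, so they are correlated with the phase of the next block. For this reason we alternate between two copies of the master algorithm.

> **Algorithm 1** Pairwise contests on a ring
>
> Set $B=\big\lceil\sqrt{T/(K\ln T)}+d/(K-d)\big\rceil$ and $\eta=2^{-18}/B$. Start two copies of the algorithm of Lemma 6 on $\mathcal Y=\{(p,\mathbf 1-p):p\in\mathcal X\}$, both at $p=(d/K)\mathbf 1$.
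>
> For each block $b=1,2,\dots$:
>
> 1. Take $p$ from copy $b\bmod2$ and draw a lineup by Lemma 9. Choose a uniformly random *representative* of each group. The other $K-d$ arms are *spare*.
> 2. Place the groups on the ring. If the representative of a group was also a representative in block $b-1$, the group takes that arm's previous position. Fill the remaining positions by a fixed rule.
> 3. Draw $\varrho_b\in\{0,1,2,3\}$ and $r_b\in\{0,\dots,d-1\}$ independently and uniformly.
> 4. Play one opening period, $4B$ inner periods, and one closing period. Always play the representative at the pointer, with two exceptions.
>    - In inner periods congruent to $\varrho_b$ modulo 4, each pair plays the next round of its contest when the pointer reaches it.
>    - In inner periods congruent to $\varrho_b+2$ modulo 4, make $r_b$ pauses in total, as early as possible, using distinct spare arms within each period.
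> 5. Update copy $b\bmod 2$ with the following vector $g_b$. For each pair $(i,j)$, put $72Z_{ij}/w_i$ in the coordinate of $p_i$ if $p_i\le1/2$, and put $-72Z_{ij}/w_i$ in the coordinate of $1-p_i$ otherwise. All other entries are zero.

**Proof of Theorem 8** *Feasibility.* The $B$ periods reserved for pauses have room for $B\min\{d,K-d\}\ge d$ of them.

A representative is played only when the pointer visits its position, and these visits are at least $d$ steps apart. This remains true across blocks for an arm that stays a representative.

A spare arm is played at most once per period, and only in inner periods of one parity. It therefore rests for a full period before and after each such play. The opening and closing periods ensure this even when the arm is a representative in an adjacent block.

*Uniform phases.* Let $\omega_b$ be the position of the pointer at the start of block $b$. For $b\ge2$ we have $\omega_b=\omega_{b-1}-r_{b-1}\pmod d$.

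The current point $p$ was computed before block $b-1$. The position $\omega_{b-1}$ and the placement of the representatives in block $b-1$ were fixed before $r_{b-1}$ was drawn. Hence $\omega_b$ is uniform, conditionally on $p$ and on all choices in steps 1–3 of block $b$. For $b=1$ this holds by initialization.

Under this conditioning, the group at the pointer is uniform at every normal step. Likewise, each group occupies a uniform slot in every contest period.

*One block.* Define

$$L_b(i)=\frac1d\sum_{t\text{ inner in block }b}\ \sum_{s=1}^d\ell_t(s,i).$$

The comparator $u_S$ loses $\langle L_b,\mathbf 1_S\rangle$ on the inner periods.

Condition on $p,\varrho_b,r_b$, and consider a normal step $(t,s)$. The loss of the representative at the pointer has expectation $\frac1d\sum_ip_i\ell_t(s,i)$. So does the average loss of the group at the pointer. Now apply Lemma 10 to each of the at most $d$ contests. Pauses cost at most $d$, and the two outer periods cost at most $2d$. Given $p$, we obtain

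$$\mathbb E[\text{loss in block }b]\le\langle L_b,p\rangle-\frac1{32B}\,\mathbb E\sum_{(i,j)}Z_{ij}^2+4d, \tag{5}$$

where the sum ranges over the pairs of the lineup.

Each inner period is a contest period with probability $1/4$. Given $p$ and the lineup, this yields $\mathbb EZ_{ij}=(L_b(i)-L_b(j))/4$. For $y=(p,\mathbf 1-p)$ and any fixed $y'=(p',\mathbf 1-p')\in\mathcal Y$, Lemma 9 then gives

$$\mathbb E\big[\langle g_b,y-y'\rangle\mid p\big]=\sum_{i,j}\frac{w_j}w\big(L_b(i)-L_b(j)\big)(p_i-p_i')=\langle L_b,p-p'\rangle . \tag{6}$$

The last equality uses $\sum_i(p_i-p'_i)=0$.

*Summing over blocks.* The initial point satisfies the hypothesis of Lemma 6 with $r=2K$. The nonzero products $y(e)g_b(e)$ are the numbers $\pm72Z_{ij}$, so $|\eta\,y(e)g_b(e)|\le288B\eta\le1/2$. Since $72^2\eta\le1/(32B)$, the negative term in (5) cancels the variance term of Lemma 6.

Apply that lemma to both copies, with $y^\star$ given by the best set $S$, and use (5) and (6). Replacing $q$ by $y^\star$ costs at most $d$, and an incomplete last block costs at most $(4B+2)d$. Thus

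$$R_T\le\frac{4K\ln N}\eta+\frac TB+(4B+3)d=\mathcal O\Big(KB\ln T+\frac TB\Big).$$

Substituting $B$ and using $\frac{Kd}{K-d}=d+\frac{d^2}{K-d}$ gives the claimed bound plus $\mathcal O(K\ln T)$. If $K\ln T\le T$, then $K\ln T\le\sqrt{KT\ln T}$. Otherwise the theorem follows from $R_T\le T$. When $K\ge2d$ we have $d^2/(K-d)\le K$, so the same argument absorbs the additive term. ■

The leading term is optimal up to the logarithm. The proof is in Appendix B.3.

**Proposition 11** *If $T\ge K\ge2d$, every strategy has regret $\Omega(\sqrt{KT})$ against $\mathcal C_{\rm st}$ on some instance with i.i.d. losses.*

## 7. Conclusion

The exponent of an adversarial blocking bandit is determined by the pairs of comparators in its benchmark. For the stationary benchmark and $K\ge2d$, the adversarial problem, the stochastic problem, and the ordinary $K$-armed bandit have the same minimax regret up to a factor $\sqrt{\log T}$.

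Some questions remain open. Theorem 1 determines the dependence on the horizon up to logarithms, but it does not optimize constants that depend on the game. We do not know the optimal dependence on $K$ and $d$ in Theorem 8 when $K-d$ is much smaller than $d$. Finally, the classification assumes that every action can be repeated for free, so arm-dependent blocking times require a separate analysis.

## Appendix A. Additional Related Work

The representation of periodic policies by matchings is taken from Cesa-Bianchi et al. (2026a). Bishop et al. (2020) allow adversarial blocking times and bound an approximate regret in terms of the variation of the rewards. Dekel and Hazan (2013) obtain the exponent $2/3$ for general deterministic MDPs. Tan (2026) and Hosseini et al. (2026) study blocking and sliding-window constraints with stochastic losses. Random offsets appear in stochastic blocking problems as a scheduling device (Papadigenopoulos and Caramanis, 2021).

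The closest classification to Theorem 1 is that of Cesa-Bianchi et al. (2026b) for feedback graphs with switching costs. Their bounds also quantify the dependence on the graph. In that model every cell is a single action, and our criterion says that, of any two actions, one observes the losses of both. Theorem 1 additionally handles forbidden moves, larger cells, linear feedback, and arbitrary randomized benchmarks. When all moves are free, each face has one cell, and the criterion becomes a local observability condition of the kind used by Bartók et al. (2014) and Kirschner et al. (2020).

Several of our tools have earlier sources. The noise process in Proposition 5 and its two counting properties are due to Dekel et al. (2014). The upper bound in Theorem 1(b) is the standard batching argument, as in Arora et al. (2012). Gan (2026) compares two arms around a random switching time to obtain the exact rate for bandits with switching costs. Betting on a trend at little risk appears in Kapralov and Panigrahy (2011). Agarwal et al. (2017) use a negative regret term of a master algorithm to pay for its base learners, whereas here the base procedures pay for the master.

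## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 6

Let $\mathcal D(y,y')=\sum_e\psi(y(e)/y'(e))$, the Bregman divergence of $-\sum_e\ln y(e)$. The iterates have positive entries. First-order optimality and the three-point identity give

$$\eta\langle g_b,y_b-q\rangle\le\mathcal D(q,y_b)-\mathcal D(q,y_{b+1})+\eta\langle g_b,y_b-y_{b+1}\rangle-\mathcal D(y_{b+1},y_b).$$

Put $\vartheta=\eta\,y_b(e)g_b(e)$. Coordinate $e$ contributes to the last two terms at most

$$\sup_{z>0}\{\vartheta(1-z)-\psi(z)\}=\vartheta-\ln(1+\vartheta)\le\vartheta^2,$$

because $|\vartheta|\le1/2$. Sum over $b$. The hypothesis on $y_1$ and the inequality $q\ge y_1/N$ give $\mathcal D(q,y_1)=\sum_e\ln(y_1(e)/q(e))\le r\ln N$. ■

### B.2. Proof of Lemma 9

We use systematic sampling (Madow, 1949). Given numbers in $[0,1]$ with an integer sum, it draws a set of exactly that size with those inclusion probabilities.

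Let $k=\max\{1,\lfloor w\rfloor\}$ and $\mu=\min\{1,w\}$. Then $k\le d$ and $k/w\le1/\mu$. Let $\bar p_i=\mathbb I\{p_i>1/2\}$, so that $|p_i-\bar p_i|=w_i$. We first construct an auxiliary lineup and then correct its mean.

*Pairs.* Divide a circle of circumference one into arcs of lengths $w_i/w$, one per arm. Each arc has length at most $1/k$. Draw independent uniform points $\phi,\phi'$. For $h=0,\dots,k-1$, form the ordered pair of arms found at $\phi+h/k$ and $\phi'+h/k$.

Each arm occurs at most once as a first entry and at most once as a second entry. After pairs of the form $(i,i)$ are deleted, the remaining pairs form disjoint directed paths and cycles. Split them by a fixed rule into three classes of disjoint pairs, and keep a uniformly random class. Each $(i,j)$ with $i\ne j$ is kept with probability $kw_iw_j/(3w^2)$.

*Single arms.* Suppose that $k'\le k$ pairs are kept, and let $I$ be the set of unpaired arms. We claim that there is $y\in[0,1]^I$ with

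$$\sum_{i\in I}y_i=d-k',\qquad |y_i-\bar p_i|\le2w_i/\mu .$$

If $w\ge1$, then $k'\le w$. Since $0\le p_i-w_i$ and $p_i+w_i\le1$,

$$\sum_{i\in I}(p_i-w_i)\le d-w\le d-k'\le d+w-2k'\le\sum_{i\in I}(p_i+w_i).$$

So we can take $y_i=p_i+\vartheta w_i$ for some $\vartheta\in[-1,1]$.

If $w<1$, the integer $\sum_i\bar p_i$ is within $w$ of $d$, and hence equals $d$. The arms with $\bar p_i=0$ and the arms with $\bar p_i=1$ then each have total weight $w/2$. There is at most one pair. Start from $y=\bar p$ on $I$ and adjust it as follows.

- If both paired arms have $\bar p_i=1$, add $2w_i/w$ to every arm with $\bar p_i=0$.
- If both paired arms have $\bar p_i=0$, subtract $2w_i/w$ from every arm with $\bar p_i=1$.
- Otherwise the sum is already correct.

This proves the claim. Draw the single arms from $y$ by systematic sampling.

*Correcting the mean.* Let $p'$ be the expected profile of the auxiliary lineup. The choice of pairs has at most $3(Kk)^2$ outcomes, whose probabilities are determined by arc lengths. So $p'$ can be computed in polynomial time. Arm $i$ is paired with probability at most $2kw_i/w\le2w_i/\mu$, and its profile entry then differs from $\bar p_i$ by $1/2$. Hence $|p_i'-\bar p_i|\le3w_i/\mu$.

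Put $\alpha=w/(6k)\le\mu/3$ and $p''=(p-\alpha p')/(1-\alpha)$. If $\bar p_i=0$, then

$$0\le p_i-\alpha p'_i\le1/2\le1-\alpha,$$

so $p_i''\in[0,1]$. If $\bar p_i=1$, the same argument applies to $1-p''_i$. Thus $p''\in\mathcal X$.

With probability $\alpha$, output the auxiliary lineup. Otherwise output $d$ single arms sampled from $p''$. The expected profile is $p$, and $(i,j)$ occurs with probability $\alpha kw_iw_j/(3w^2)=w_iw_j/(18w)$. ■

### B.3. Proof of Proposition 11

Declare each arm *good* independently with probability $d/K\le1/2$. Let $\varepsilon=\frac1{20}\sqrt{K/T}$. Losses are independent Bernoulli variables, with mean $1/2-\varepsilon$ for good arms and mean $1/2$ for the others. Let $G$ be the set of good arms, and let $T_i\le N$ be the number of plays of arm $i$. The expected regret is at least

$$\varepsilon\Big(N\,\mathbb E\min\{d,|G|\}-\mathbb E\sum_{i\in G}T_i\Big).$$

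Assign each good arm to one of $d$ bins uniformly at random. The number of occupied bins is at most $\min\{d,|G|\}$, and its mean is $d(1-(1-1/K)^K)$. Hence $N\,\mathbb E\min\{d,|G|\}\ge(1-1/e)T$.

Let $\mathbb E_i^+$ and $\mathbb E_i^-$ denote expectation given $i\in G$ and $i\notin G$, respectively. The relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2-\varepsilon)$ is at most $4\varepsilon^2$. The chain rule and Pinsker's inequality give

$$|\mathbb E_i^+T_i-\mathbb E_i^-T_i|\le N\sqrt{2\varepsilon^2\,\mathbb E_i^-T_i}\le2N\varepsilon\sqrt{\mathbb ET_i},$$

where the last step uses $\mathbb E_i^-T_i\le2\,\mathbb ET_i$. Since $\mathbb ET_i$ lies between $\mathbb E_i^-T_i$ and $\mathbb E_i^+T_i$, and $\sum_iT_i=T$,

$$\mathbb E\sum_{i\in G}T_i=\frac dK\sum_i\mathbb E_i^+T_i\le\frac dK\big(T+2N\varepsilon\sqrt{KT}\big)\le\frac T2+\frac T{10}.$$

The expected regret is therefore at least $0.03\,\varepsilon T=\Omega(\sqrt{KT})$, and some fixed set $G$ attains this bound. ■
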